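\documentclass[12pt]{article}
\usepackage[margin=0.84in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{exm}{Example}
\newtheorem{rmk}{Remark}

\title{A Short Proof of the Error Bounds for\\ Functional Synthetic Control Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-2em}

\begin{abstract}
The functional synthetic control method estimates counterfactual outcomes in a metric space by embedding that space into a Hilbert space. Its main guarantees, due to Okano and Kurisu, are finite-sample error bounds under an autoregressive model and a latent factor model, and their proofs quote a concentration inequality of Pinelis. In this study, we give a self-contained proof of both bounds in about a page. Concentration follows from expanding a square and applying convexity once, with no differentiation or reduction of dimension. The factor model is handled without solving for the loadings. The resulting constants are smaller, and the condition on the factors is weaker. We also show that the printed assumption for the factor model omits a normalization that the original proof uses and without which that bound is false.
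\end{abstract}

\section{Introduction}

The synthetic control method (SCM) of \citet{ag03} and \citet{adh10} predicts what would have happened to a treated unit from a weighted average of untreated units. For scalar outcomes, \citet{bfr21} bounded the prediction error in terms of the pre-treatment fit and the size of the weights. \citet{ok26} carried these bounds over to metric spaces that embed isometrically into a Hilbert space, including spaces of functions, univariate distributions, and covariance matrices. Their Theorem~1 treats an autoregressive model and their Theorem~2 a latent factor model. More recently, \citet{kzom26} obtained prediction-error bounds in geodesic spaces under a different, perturbation-based model.

The substantial step in the two theorems of \citet{ok26} is a dimension-free tail bound for a sum of bounded random vectors, which they quote from \citet{p91}. \citet{p94} proves such a bound for martingales through a second-order differential inequality for the hyperbolic cosine of the norm. The most elementary proof that we know of is that of \citet{js26}, who obtain it alongside sharper estimates. They reduce the problem to the plane, a step they note is inessential, and dominate a function of the norm by an affine function on a disk. To verify the domination, they pass to the boundary by a maximum principle, parametrize the circle, differentiate, and apply an auxiliary monotonicity lemma.

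In this paper, we prove both theorems from first principles. The key step is the elementary inequality
\begin{equation}\label{eq:square}
\|ae+cu\|^2\le a^2+c^2+2ac\langle e,u\rangle
=p(a+c)^2+(1-p)(a-c)^2,\qquad p=\frac{1+\langle e,u\rangle}{2},
\end{equation}
valid for real $a,c$ and vectors with $\|e\|=1$ and $\|u\|\le1$. Since $\cosh\sqrt{s}$ is a power series in $s$ with positive coefficients, \eqref{eq:square} lets the convexity argument of \citet{h63} run in a Hilbert space just as it does on the real line. Each model then needs only a few further lines. For the factor model, we compare the post-treatment signal directly with the pre-treatment signal. This removes the formula for the loadings, the matrix inversion, and the Frobenius norm estimates of the original proof.

Our contribution is the shorter argument, and its ingredients have precedents. First, the tail bound is due to Pinelis, as is the use of the hyperbolic cosine. Our Lemma~\ref{lem:step} is the hyperbolic cosine case of Lemma~6 in \citet{js26}, stated there in the plane, and we arrive at the same affine majorant. What \eqref{eq:square} replaces is the verification described above. Versions of this majorization, under conditions on second derivatives, also appear in online learning \citep{mo14,op16}, and the first of these papers remarks that convex functions of the square satisfy its condition. Second, the split of the error into imbalance and noise follows \citet{bfr21}, and the use of the projection follows \citet{ok26}. Third, our condition on the factors is related to the pooling of factors across outcomes in \citet{tlp23} and \citet{sbf23}, and to the scalar leverage bound of \citet{s26}.

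Section~\ref{sec:setup} fixes notation. Section~\ref{sec:bounds} states the bounds and compares them with the original ones, and Section~\ref{sec:conclusion} comments on their scope. Appendix~\ref{sec:cov} adds covariates, and Appendix~\ref{sec:proofs} contains the proofs.

\section{Setup}\label{sec:setup}

\subsection{Outcomes in Metric Space}

Let $\mathcal H=L^2(\mathcal X)$, where $\mathcal X$ is a compact interval with Lebesgue measure or a finite set with counting measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for its inner product and norm, and $\|\cdot\|_1,\|\cdot\|_2$ for the usual norms of finite vectors. The outcomes lie in a metric space $(\mathcal M,d)$ that admits an isometry $\Psi:\mathcal M\to\mathcal H$ with closed convex image $\mathcal Y$.

There are $N$ units and, as in the theorems of \citet{ok26}, $T=T_0+1$ periods. Only unit $1$ is treated, and only in period $T$. Let $\nu_{it}^N\in\mathcal M$ be the outcome of unit $i$ in period $t$ without treatment, and put $Y_{it}^N=\Psi(\nu_{it}^N)$. These are observed unless $(i,t)=(1,T)$, and we drop the superscript on the observed ones.

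\subsection{Weighting Estimators}

Let $\hat\gamma=(\hat\gamma_i)_{i=2}^N$ be real weights, possibly random or negative, that sum to one. The estimator of $\nu_{1T}^N$ is defined by
\[
\hat Y_{1T}^N=\sum_{i=2}^N\hat\gamma_iY_{iT},\qquad
\tilde Y_{1T}^N=\operatorname*{arg\,min}_{y\in\mathcal Y}\|y-\hat Y_{1T}^N\|,\qquad
\hat\nu_{1T}^N=\Psi^{-1}(\tilde Y_{1T}^N).
\]
This definition relies on the textbook fact that a nonempty closed convex subset of a Hilbert space contains a unique point nearest to any given point.

For any quantity $V_i$ indexed by units, write $\Delta V=V_1-\sum_{i=2}^N\hat\gamma_iV_i$. Thus $\Delta Y_T^N=Y_{1T}^N-\hat Y_{1T}^N$, and the pre-treatment fit is
\[
F=\sqrt{\sum_{t=1}^{T_0}\|\Delta Y_t\|^2}
=\sqrt{\sum_{t=1}^{T_0}\Bigl\|Y_{1t}-\sum_{i=2}^N\hat\gamma_iY_{it}\Bigr\|^2}.
\]

\section{Finite-Sample Error Bounds}\label{sec:bounds}

We first give a bound that does not depend on the model, and then specialize it to the two data-generating processes.

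\subsection{A Bound Common to Both Models}

Both models involve post-treatment errors $\varepsilon_{1T},\ldots,\varepsilon_{NT}\in\mathcal H$, of which we require the following.

\begin{ass}[Post-treatment errors]\label{ass:noise}
There is a constant $\sigma>0$ such that, almost surely and for every $i$, $\|\varepsilon_{iT}\|\le\sigma$ and $E[\varepsilon_{iT}\mid\hat\gamma,\varepsilon_{1T},\ldots,\varepsilon_{i-1,T}]=0$.
\end{ass}

\citet{ok26} take the errors to be independent, centered, and bounded by $\sigma$. They also require that the weights not depend on the post-treatment outcomes, which their proofs use in the sense that $\hat\gamma$ is fixed or independent of $(\varepsilon_{iT})_{i=1}^N$. These conditions imply Assumption~\ref{ass:noise}.

The first lemma controls the effect of adding a single error.

\begin{lem}\label{lem:step}
Let $h\in\mathcal H$ and $c\in\mathbb R$, and let $u$ be a random element of $\mathcal H$ with $\|u\|\le1$ and $Eu=0$. Then
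\[
E\cosh\|h+cu\|\le e^{c^2/2}\cosh\|h\|.
\]
\end{lem}

Applying it once for each unit gives the common bound.

\begin{lem}\label{lem:common}
Under Assumption~\ref{ass:noise}, for every $\delta>0$, with probability at least $1-2e^{-\delta^2/2}$,
\begin{equation}\label{eq:common}
d(\nu_{1T}^N,\hat\nu_{1T}^N)\le\|\Delta Y_T^N-\Delta\varepsilon_T\|+\delta\sigma\sqrt{1+\|\hat\gamma\|_2^2}.
\end{equation}
\end{lem}

It remains to bound the first term of \eqref{eq:common} in each model. No probability is involved in that step.

\subsection{Error Bounds under Autoregressive Model}

\begin{ass}[Autoregressive model]\label{ass:auto}
There are kernels $\beta_1,\ldots,\beta_{T_0}\in L^2(\mathcal X^2)$ such that, for every unit $i$,
\begin{equation}\label{eq:auto}
Y_{iT}^N(x)=\sum_{t=1}^{T_0}\langle\beta_t(x,\cdot),Y_{it}\rangle+\varepsilon_{iT}(x),\qquad x\in\mathcal X.
\end{equation}
\end{ass}

\begin{thm}\label{thm:auto}
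Under Assumptions~\ref{ass:noise} and~\ref{ass:auto}, for every $\delta>0$, with probability at least $1-2e^{-\delta^2/2}$,
\[
d(\nu_{1T}^N,\hat\nu_{1T}^N)\le F\sqrt{\sum_{t=1}^{T_0}\|\beta_t\|_{L^2(\mathcal X^2)}^2}
+\delta\sigma\sqrt{1+\|\hat\gamma\|_2^2}.
\]
\end{thm}

Theorem~1 of \citet{ok26} is this bound with the larger last term $\delta\sigma(1+\|\hat\gamma\|_2)$, so it follows at once.

\subsection{Error Bounds under Latent Factor Model}

For $\mu_t=(\mu_{jt})_{j=1}^J\in\mathcal H^J$ and $v\in\mathbb R^J$, write $v'\mu_t=\sum_{j=1}^Jv_j\mu_{jt}$.

\begin{ass}[Latent factor model]\label{ass:factor}
There are factors $\mu_t\in\mathcal H^J$ and loadings $\phi_i\in\mathbb R^J$ such that, for all $i$ and $t$,
\begin{equation}\label{eq:factor}
Y_{it}^N=\phi_i'\mu_t+\varepsilon_{it},
\end{equation}
where $\|\varepsilon_{it}\|\le\sigma$ almost surely. Moreover, there is a constant $\kappa\ge0$ such that
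\begin{equation}\label{eq:kappa}
\|v'\mu_T\|^2\le\kappa^2\sum_{t=1}^{T_0}\|v'\mu_t\|^2\qquad\text{for all }v\in\mathbb R^J.
\end{equation}
\end{ass}

\begin{thm}\label{thm:factor}
Under Assumptions~\ref{ass:noise} and~\ref{ass:factor}, for every $\delta>0$, with probability at least $1-2e^{-\delta^2/2}$,
\[
d(\nu_{1T}^N,\hat\nu_{1T}^N)\le\kappa F+\kappa\sigma\sqrt{T_0}\,(1+\|\hat\gamma\|_1)
+\delta\sigma\sqrt{1+\|\hat\gamma\|_2^2}.
\]
\end{thm}

Instead of \eqref{eq:kappa}, \citet{ok26} impose conditions at every $x$ on the $T_0\times J$ matrix $\mu(x)$ with rows $\mu_1(x)',\ldots,\mu_{T_0}(x)'$. The next corollary recovers the inequality of their Theorem~2.

\begin{cor}\label{cor:factor}
In Theorem~\ref{thm:factor}, replace \eqref{eq:kappa} by the conditions that $|\mu_{jt}(x)|\le M_1$ for all $j,t,x$ and that the smallest eigenvalue of $T_0^{-1}\mu(x)'\mu(x)$ is at least $M_2>0$ for all $x$. Then \eqref{eq:kappa} holds with $\kappa=M_1\sqrt{J/(T_0M_2)}$. In particular, with probability at least $1-2e^{-\delta^2/2}$,
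\begin{equation}\label{eq:original}
d(\nu_{1T}^N,\hat\nu_{1T}^N)\le\frac{M_1^2J^{3/2}}{M_2\sqrt{T_0}}F
+\frac{2\sigma M_1^2J^{3/2}}{M_2}\|\hat\gamma\|_1+\delta\sigma(1+\|\hat\gamma\|_2).
\end{equation}
\end{cor}

\begin{rmk}[Normalization of the eigenvalue condition]\label{rmk:norm}
As printed, Assumption~3 of \citet{ok26} bounds the eigenvalues of $\mu(x)'\mu(x)$ below by $M_2$, without the factor $T_0^{-1}$. Their proof, however, bounds the Frobenius norm of the inverse of this matrix by $\sqrt J/(T_0M_2)$, which corresponds to the normalization in Corollary~\ref{cor:factor}.

Without that factor, \eqref{eq:original} is false. Take $\mathcal M=\mathcal H=\mathbb R$, $N=T_0=2$, $J=1$, $\mu_{1t}=1$, $\phi_1=1$, $\phi_2=0$, and all errors zero. The printed assumption holds with $M_1=1$, $M_2=2$, and $\sigma=1/20$. Since $\hat\gamma_2=1$, the estimation error is $1$ and $F=\sqrt2$. For $\delta=2$, the right side of \eqref{eq:original} is $1/2+1/20+1/5=3/4$. The inequality therefore fails surely, although $1-2e^{-2}>0$.

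Under the printed assumption, Corollary~\ref{cor:factor} applies with $M_2/T_0$ in place of $M_2$. Hence Theorem~\ref{thm:factor} holds with $\kappa=M_1\sqrt{J/M_2}$. In the example, this gives $\kappa F=1$, which is exactly the error.
\end{rmk}

Condition \eqref{eq:kappa} is strictly weaker than the pointwise conditions.

\begin{exm}[Trigonometric factors]
The simulations of \citet{ok26} use $\mathcal X=[0,1]$, $J=5$, $T_0=9$, and $\mu_{jt}(x)=\sqrt2\cos((j+t)\pi x)$, except that $\mu_{11}=1$. By the addition formula for the cosine, $\mu(x)$ differs in one entry from a matrix of rank at most two. Its rank is thus at most three, and the eigenvalue condition fails at every $x$ under either normalization. On the other hand, the five factors in each period are orthonormal in $\mathcal H$, so $\|v'\mu_t\|=\|v\|_2$ for all $t$. Hence \eqref{eq:kappa} holds with $\kappa=1/3$, and Theorem~\ref{thm:factor} covers this design.
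\end{exm}

\section{Concluding Remarks}\label{sec:conclusion}

We have derived both error bounds from one convexity estimate and one deterministic inequality for each model. The bounds apply to any weights satisfying Assumption~\ref{ass:noise}, whether or not they come from ridge augmentation. The corollaries of \citet{ok26} go on to express the fit and the norm of the ridge weights in terms of the penalty parameter. They rest on a separate result, Lemma~2 of that paper, which we have neither used nor reproved.

\appendix
\numberwithin{thm}{section}

\section{Auxiliary Covariates}\label{sec:cov}

Let unit $i$ carry covariates $Z_i\in\mathbb R^L$, and let $\eta_{\ell t}\in\mathcal H$ be coefficient functions. Put $A_t=\bigl(\sum_{\ell=1}^L\|\eta_{\ell t}\|^2\bigr)^{1/2}$.

\begin{thm}\label{thm:cov}
\textup{(a)} If $\sum_\ell Z_{i\ell}\eta_{\ell T}$ is added to the right side of \eqref{eq:auto}, then Theorem~\ref{thm:auto} holds with $A_T\|\Delta Z\|_2$ added to the bound.

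\textup{(b)} If $\sum_\ell Z_{i\ell}\eta_{\ell t}$ is added to the right side of \eqref{eq:factor}, then Theorem~\ref{thm:factor} holds with $\sqrt{1+\kappa^2}\,\bigl(\sum_{t=1}^TA_t^2\bigr)^{1/2}\|\Delta Z\|_2$ added to the bound.
\end{thm}

Part (a) implies Theorem~B.1 of \citet{ok26}. Part (b) implies their Theorem~B.2, normalized as in Remark~\ref{rmk:norm}, by \eqref{eq:compare} below and the inequality $\sqrt{1+\kappa^2}\le\sqrt2\max\{1,\kappa\}$.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:bounds}}

\paragraph*{Proof of Lemma~\ref{lem:step}.}
Write $h=ae$ with $a=\|h\|$ and $\|e\|=1$. The variable $p=(1+\langle e,u\rangle)/2$ lies in $[0,1]$ and has mean $1/2$. The function $\cosh\sqrt s=\sum_{k\ge0}s^k/(2k)!$ is increasing and convex on $[0,\infty)$, so applying it to \eqref{eq:square} gives
\[
\cosh\|h+cu\|\le p\cosh(a+c)+(1-p)\cosh(a-c).
\]
The right side has mean $\cosh a\cosh c$, and $\cosh c\le e^{c^2/2}$ because $(2k)!\ge2^kk!$. \qed

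\paragraph*{Proof of Lemma~\ref{lem:common}.}
Put $g=\sqrt{1+\|\hat\gamma\|_2^2}$ and $(c_1,\ldots,c_N)=(\delta/g)(1,-\hat\gamma_2,\ldots,-\hat\gamma_N)$, so that $\sum_ic_i^2=\delta^2$. Let $S_k=\sum_{i\le k}c_i\varepsilon_{iT}/\sigma$, with $S_0=0$. Applying Lemma~\ref{lem:step} conditionally on $\hat\gamma$ and the first $k-1$ errors, and then averaging over those errors, we get
\[
E\bigl[\cosh\|S_k\|\bigm|\hat\gamma\bigr]\le e^{c_k^2/2}\,E\bigl[\cosh\|S_{k-1}\|\bigm|\hat\gamma\bigr].
\]
Hence $E\cosh\|S_N\|\le e^{\delta^2/2}$. Since $S_N=\delta\,\Delta\varepsilon_T/(\sigma g)$, Markov's inequality gives
\begin{equation}\label{eq:tail}
P\bigl(\|\Delta\varepsilon_T\|>\delta\sigma g\bigr)=P\bigl(\|S_N\|>\delta^2\bigr)
\le\frac{e^{\delta^2/2}}{\cosh(\delta^2)}\le2e^{-\delta^2/2}.
\end{equation}

Next, abbreviate $y=Y_{1T}^N$, $z=\hat Y_{1T}^N$, and $q=\tilde Y_{1T}^N$. For $0<s\le1$, the point $q+s(y-q)$ lies in $\mathcal Y$, so $\|z-q\|^2\le\|z-q-s(y-q)\|^2$. Expanding, dividing by $s$, and letting $s\to0$ gives $\langle z-q,y-q\rangle\le0$. Therefore $\|y-z\|^2\ge\|y-q\|^2+\|z-q\|^2$, and
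\[
d(\nu_{1T}^N,\hat\nu_{1T}^N)=\|y-q\|\le\|y-z\|=\|\Delta Y_T^N\|
\le\|\Delta Y_T^N-\Delta\varepsilon_T\|+\|\Delta\varepsilon_T\|.
\]
Together with \eqref{eq:tail}, this proves the lemma. \qed

\paragraph*{Proof of Theorem~\ref{thm:auto}.}
By \eqref{eq:auto} and the Cauchy--Schwarz inequality,
\[
\bigl|(\Delta Y_T^N-\Delta\varepsilon_T)(x)\bigr|^2
=\Bigl|\sum_{t=1}^{T_0}\langle\beta_t(x,\cdot),\Delta Y_t\rangle\Bigr|^2
\le F^2\sum_{t=1}^{T_0}\|\beta_t(x,\cdot)\|^2.
\]
Integrate over $x$ and apply Lemma~\ref{lem:common}. \qed

\paragraph*{Proof of Theorem~\ref{thm:factor}.}
With $v=\Delta\phi$, model \eqref{eq:factor} gives $\Delta Y_t^N-\Delta\varepsilon_t=v'\mu_t$ for every $t$. Also $\|\Delta\varepsilon_t\|\le\sigma(1+\|\hat\gamma\|_1)$. By \eqref{eq:kappa} and the triangle inequality in $\mathcal H^{T_0}$,
\begin{equation}\label{eq:signal}
\|\Delta Y_T^N-\Delta\varepsilon_T\|
\le\kappa\sqrt{\sum_{t=1}^{T_0}\|\Delta Y_t-\Delta\varepsilon_t\|^2}
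\le\kappa F+\kappa\sigma\sqrt{T_0}\,(1+\|\hat\gamma\|_1).
\end{equation}
Apply Lemma~\ref{lem:common}. \qed

\paragraph*{Proof of Corollary~\ref{cor:factor}.}
For all $v$ and $x$, the two conditions give
\[
\{v'\mu_T(x)\}^2\le JM_1^2\|v\|_2^2\le\frac{JM_1^2}{T_0M_2}\sum_{t=1}^{T_0}\{v'\mu_t(x)\}^2.
\]
Integrating over $x$ yields \eqref{eq:kappa} with the stated $\kappa$. Each diagonal entry of $T_0^{-1}\mu(x)'\mu(x)$ is at least $M_2$ and at most $M_1^2$, so $M_2\le M_1^2$. Moreover, $\|\hat\gamma\|_1\ge1$ because the weights sum to one. Thus
\begin{equation}\label{eq:compare}
\kappa\le\frac{JM_1}{\sqrt{M_2}}\,\kappa=\frac{M_1^2J^{3/2}}{M_2\sqrt{T_0}},\qquad
1+\|\hat\gamma\|_1\le2\|\hat\gamma\|_1,\qquad
\sqrt{1+\|\hat\gamma\|_2^2}\le1+\|\hat\gamma\|_2,
\end{equation}
and Theorem~\ref{thm:factor} gives \eqref{eq:original}. \qed

\subsection{Proofs for Section~\ref{sec:cov}}

\paragraph*{Proof of Theorem~\ref{thm:cov}.}
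Put $W_t=\sum_\ell(\Delta Z)_\ell\,\eta_{\ell t}$. The Cauchy--Schwarz inequality gives $\|W_t\|\le A_t\|\Delta Z\|_2$. In (a), the proof of Theorem~\ref{thm:auto} now bounds $\|\Delta Y_T^N-\Delta\varepsilon_T-W_T\|$, so it suffices to add $\|W_T\|$. In (b), we have $\Delta Y_t^N-\Delta\varepsilon_t-W_t=(\Delta\phi)'\mu_t$, so the last bound in \eqref{eq:signal} increases by
\[
\|W_T\|+\kappa\sqrt{\sum_{t=1}^{T_0}\|W_t\|^2}
\le\sqrt{1+\kappa^2}\sqrt{\sum_{t=1}^{T}A_t^2}\;\|\Delta Z\|_2.
\]
In both cases, Lemma~\ref{lem:common} completes the proof. \qed

\end{document}
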